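# Solvability of Weakly Coupled Inclusion and Equilibrium Problems and the $\ell_p$-Structure of Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** A simultaneous viscosity scheme for an inclusion problem and an equilibrium problem aims at a pair $x=Qf(y)$, $y=\Pi_Kg(x)$. Here $Q$ is nonexpansive, $f$ and $g$ are contractions, and $\Pi_K$ is the Bregman projection onto the equilibrium set. We determine when such a pair exists for all bounded data and all sufficiently small contraction constants. The space is infinite-dimensional and reflexive, and the projection is generated by a strictly convex, supercoercive function whose gradient is uniformly continuous on bounded sets. Solvability holds exactly when the increments of this function along weakly null sequences are comparable, on bounded sets, to a single power $t^p$. Otherwise there are systems with arbitrarily small constants and no approximate solutions. A separable superreflexive space carries such a function with solvability if and only if it embeds in an $\ell_p$-sum of finite-dimensional spaces. In particular, no such function works on $L_q[0,1]$, $1<q<\infty$, $q\ne2$, under any equivalent norm.

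**MSC:** 47H10; 47H08; 47H05; 47J25; 46B03

**Keywords:** coupled system; inclusion problem; equilibrium problem; Bregman projection; viscosity method; measure of noncompactness

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$, and write $B_R$ for its closed ball of radius $R$ about the origin. A mapping $F$ is $\theta$-Lipschitz if $\|Fx-Fy\|\le\theta\|x-y\|$ on its domain. It is nonexpansive if $\theta=1$ and a contraction if $\theta<1$.

An operator $A\subset E\times E$ is $m$-accretive if each resolvent $J^A_\lambda=(I+\lambda A)^{-1}$, $\lambda>0$, is a nonexpansive mapping defined on all of $E$. The inclusion problem asks for a point of $\mathcal N(A)=A^{-1}(0)$. For a nonempty closed convex set $C$ and a bifunction $\Theta:C\times C\to\mathbb R$, the equilibrium problem asks for a point of
$$EP(\Theta)=\{y\in C:\Theta(y,c)\ge0\text{ for all }c\in C\}.$$
Every bifunction below satisfies the conditions of Blum and Oettli [1]:

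(A1) $\Theta(y,y)=0$;

(A2) $\Theta(y,c)+\Theta(c,y)\le0$;

(A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)y,c)\le\Theta(y,c)$;

(A4) $\Theta(y,\cdot)$ is convex and lower semicontinuous.

Reich [2] showed that if $E$ is uniformly smooth and $\mathcal N(A)\neq\emptyset$, then $J_\lambda^A$ converges pointwise, as $\lambda\to\infty$, to the sunny nonexpansive retraction $Q$ onto $\mathcal N(A)$. The viscosity method of Moudafi [3], carried over to such spaces by Xu [4], uses a contraction $f$ to select the solution of $x=Qf(x)$. Maingé [5] coupled two viscosity iterations in a Hilbert space. Jolaoso, Ogbuisi, Oyewole, Mewomo and Cholamjiak [6] then proposed the Banach space scheme
$$\begin{cases}x_{n+1}=a_nf(y_n)+(1-a_n)Sx_n,\\ y_{n+1}=a_ng(x_n)+(1-a_n)Wy_n,\end{cases}\tag{1.1}$$
where $S$ averages accretive resolvents and $W$ averages equilibrium resolvents. Their goal was to solve two different problems at once, each solution being selected by the other. Theorem 3.3 of [6] describes the limit by sunny nonexpansive retractions, and Corollary 3.8 of [6] describes it by Alber's generalized projections [7].

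The two halves of (1.1) behave differently. Every nonempty closed convex set $K$ is the solution set of an equilibrium problem, and in general there is no nonexpansive retraction onto $K$. The retraction that equilibrium resolvents produce is the Bregman projection $\Pi_K$ of the convex function $h$ used to define them (see Remark 3.7). The choice $h=\frac12\|\cdot\|^2$ gives the setting of [6–8], and general $h$ is treated in [9]. The selection problem is therefore
$$x=Qf(y),\qquad y=\Pi_Kg(x).\tag{1.2}$$
Finite families of problems enter (1.2) only through $Q$ and $K$. With $F=gQf$, the system reduces to
$$y=\Pi_KF(y).\tag{1.3}$$
Since $\Pi_K$ need not be Lipschitz, Banach's principle does not apply, however small the constants of $f$ and $g$ are. So one has to ask whether the intended limit exists at all.

We say that $h$ has the **small gain property** if for every $R>0$ there is $\theta>0$ such that (1.3) has a solution whenever $K\subset B_R$ is nonempty, closed and convex and $F:E\to B_R$ is $\theta$-Lipschitz. This property is unchanged when the norm of $E$ is replaced by an equivalent one.

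For metric projections, equation (1.3) goes back to Fan's theorem on compact convex sets [10]. Lin [11] and Singh and Watson [12] removed compactness in Hilbert spaces, for condensing and nonexpansive mappings respectively. These results give sufficient conditions.

In this paper we give a necessary and sufficient condition for the small gain property, and we identify the spaces in which some choice of $h$ has it. We assume that $E$ is infinite-dimensional and reflexive and that $h$ is *regular*: strictly convex and supercoercive, with a gradient that is uniformly continuous on bounded sets.

1. The function $h$ has the small gain property if and only if there is $p\in(1,\infty)$ such that, uniformly on bounded sets, the limits of $h(x+tv_n)-h(x)$ along normalized weakly null sequences are comparable to $t^p$. Otherwise (1.3) can fail to have approximate solutions for arbitrarily small $\theta$ (Theorem 3.6).
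2. A separable superreflexive space carries a regular function with the small gain property if and only if it is isomorphic to a subspace of an $\ell_p$-sum of finite-dimensional spaces (Theorem 3.8). Uniqueness of solutions for small $\theta$ forces $E$ to be isomorphic to a Hilbert space (Corollary 3.9).
3. In the solvable case, for a bounded equilibrium problem and small coupling constants, an implicit simultaneous scheme approaches the solution set of (1.2) in norm, provided the accretive resolvents converge as in Reich's theorem (Theorem 3.10).

Thus on $L_q[0,1]$, $q\neq2$, the selection (1.2) cannot be repaired by weakening the coupling, by renorming, or by changing to another regular Bregman distance. We make no claim about selection rules other than Bregman projections.

Several ideas come from elsewhere. The fan in Lemma 3.1, and the existence of a Lipschitz mapping on it without approximate fixed points, are due to Lin and Sternfeld [13]; we give an explicit formula. Our moduli are analogues of the moduli of asymptotic convexity and smoothness [14]. The passage from asymptotic $p$-estimates to embeddings in $\ell_p$-sums is due to Kalton and Werner [15], Johnson, Lindenstrauss, Preiss and Schechtman [14], and Odell and Schlumprecht [16]. The new step is to derive such estimates from the solvability of (1.3).

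## 2. Preliminaries

From now on $E$ is real, reflexive and infinite-dimensional. Weak convergence is written $\rightharpoonup$. For real $t$ we put $t_+=\max\{t,0\}$ and $[t]=\min\{1,t_+\}$.

A function $h:E\to\mathbb R$ is **admissible** if it is strictly convex, Gâteaux differentiable and bounded on bounded sets, and $h(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Then $h$ is Lipschitz on bounded sets, and $\nabla h$ is bounded on bounded sets, norm-to-weak continuous and strictly monotone. An admissible function is **regular** if $\nabla h$ is uniformly continuous on bounded sets.

For a gauge $\varphi$, let $\Psi(t)=\int_0^t\varphi$. If $E$ is strictly convex and smooth, then $\Psi(\|\cdot\|)$ is admissible and its gradient is the duality mapping $J_\varphi$. This function is regular if $E$ is also uniformly smooth.

Let $h$ be admissible and let $K$ be nonempty, closed and convex. The Bregman projection $z=\Pi_Kw$ is the unique point of $K$ such that
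$$\langle c-z,\nabla h(w)-\nabla h(z)\rangle\le0\qquad(c\in K).\tag{2.1}$$

**Lemma 2.1** ([1, 9]). *Let $h$ be admissible, $\Theta$ a bifunction on $C$, and $r>0$. For each $w\in E$ there is exactly one point $z=T_r^\Theta w\in C$ with*
$$\Theta(z,c)+\tfrac1r\langle c-z,\nabla h(z)-\nabla h(w)\rangle\ge0\qquad(c\in C).\tag{2.2}$$
*If $z=T_r^\Theta w$ and $z'=T_r^\Theta w'$, then*
$$\langle z-z',\nabla h(z)-\nabla h(z')\rangle\le\langle z-z',\nabla h(w)-\nabla h(w')\rangle.\tag{2.3}$$
*The set $EP(\Theta)$ is closed and convex, and it consists of the points $y\in C$ with $\Theta(c,y)\le0$ for all $c\in C$.*

In particular, $\Pi_K$ is the resolvent of the zero bifunction on $K$.

For a bounded set $D$, let $\chi(D)$ be the infimum of the numbers $r$ such that finitely many balls of radius $r$ cover $D$. If $F:E\to E$ is $\theta$-Lipschitz, then $\chi(F(D))\le\theta\chi(D)$.

**Lemma 2.2** (Darbo; see [17]). *Let $C$ be nonempty, bounded, closed and convex, and let $\Phi:C\to C$ be continuous. If there is $k<1$ with $\chi(\Phi(D))\le k\chi(D)$ for all $D\subset C$, then $\Phi$ has a fixed point.*

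**Lemma 2.3** ([18]). *Suppose that $J_\varphi$ is single-valued and weakly sequentially continuous. If $u_n\rightharpoonup0$, then for every $x\in E$,*
$$\limsup_n\Psi(\|x+u_n\|)=\Psi(\|x\|)+\limsup_n\Psi(\|u_n\|).$$

A normalized weakly null tree is a family of unit vectors, indexed by the nonempty finite increasing sequences of positive integers, in which the first level and the immediate successors of each node form weakly null sequences.

**Lemma 2.4** ([16]). *Let $E$ be separable and reflexive and $1<p<\infty$. Suppose that, for some $M$, every normalized weakly null tree has a branch $M$-equivalent to the unit vector basis of $\ell_p$. Then $E$ is isomorphic to a subspace of $(\sum F_n)_{\ell_p}$ for some finite-dimensional spaces $F_n$.*

**Lemma 2.5** ([19, Section 3.6]). *Let $V$ be a convex supercoercive function on a reflexive space, bounded and uniformly convex on bounded sets. Then its conjugate $V^*$ is supercoercive and differentiable, and $\nabla V^*$ is uniformly continuous on bounded sets.*

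Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and let $\mathcal W$ be the set of normalized weakly null sequences in $E$. For $x\in E$, $v=(v_n)\in\mathcal W$ and $t\ge0$, put
$$H(x,v,t)=\lim_{n,\mathcal U}h(x+tv_n)-h(x),$$
$$\alpha_R(t)=\inf_{x\in B_R,\ v\in\mathcal W}H(x,v,t),\qquad\beta_R(t)=\sup_{x\in B_R,\ v\in\mathcal W}H(x,v,t).$$
We shall use three elementary facts.

(M1) The function $H(x,v,\cdot)$ is convex, nonnegative and zero at $0$. Hence $\beta_R$ is convex, and $\alpha_R(t)/t$ and $\beta_R(t)/t$ are nondecreasing.

(M2) If $x\in B_R$, $u_n\rightharpoonup0$ and $\|u_n\|\to a$, then every cluster value of $h(x+u_n)-h(x)$ lies in $[\alpha_R(a),\beta_R(a)]$.

(M3) If $h$ is regular, then $\beta_R(t)=o(t)$ as $t\downarrow0$. Indeed, $h(x+tv_n)-h(x)\le t\langle v_n,\nabla h(x+tv_n)\rangle$, and $\langle v_n,\nabla h(x)\rangle\to0$.

## 3. Main Results

Five lemmas precede the main theorem. The first three construct unsolvable equations. Let $\Delta$ be the fan of all $\xi=(\xi_n)_{n\ge0}\in\ell_\infty$ with entries in $[0,1]$ whose support lies in $\{n,n+1\}$ for some $n$.

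**Lemma 3.1.** *There is a Lipschitz mapping $G:\ell_\infty\to\Delta$ such that $\|G\xi-\xi\|\ge\frac1{10}$ for every $\xi\in\Delta$.*

*Proof.* The formula
$$(P\xi)_n=\Big([\xi_n]-\sup_{|j-n|\ge2}[\xi_j]\Big)_+$$
defines a $2$-Lipschitz retraction of $\ell_\infty$ onto $\Delta$. It therefore suffices to define $G$ on $\Delta$.

For $s\ge0$ let $\gamma(s)_n=[2-2|s-n|]$. The curve $\gamma$ runs at speed $2$ along the polygon $e_0,\ e_0+e_1,\ e_1,\ e_1+e_2,\dots$. Each nonzero point of $\Delta$ is uniquely of the form $r\gamma(s)$ with $0<r\le1$.

On each interval $[j/2,(j+1)/2]$ exactly one coordinate of $\gamma$ moves, and adjacent intervals use different coordinates. If $[s,s']$ contains such an interval, then some coordinate equals $0$ at one endpoint of $[s,s']$ and $1$ at the other. It follows that $\|\gamma(s)-\gamma(s')\|\ge\min\{1,|s-s'|\}$. Hence, for $\xi=r\gamma(s)$ and $\xi'=r'\gamma(s')$ with $r,r'\ge 0$,
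$$|r-r'|\le\|\xi-\xi'\|,\qquad r\min\{1,|s-s'|\}\le2\|\xi-\xi'\|.\tag{3.1}$$

Define $G(r\gamma(s))=\hat r\,\gamma(\hat s)$, where
$$\hat r=\max\{[\,|5r-2|\,],\,[2-s]\},\qquad\hat s=\begin{cases}0,&r\le2/5,\\(s-2+3[5r-3])_+,&r>2/5.\end{cases}$$
At $r=2/5$ the two formulas give the same point: both have $\hat s=0$ if $s\le2$, and $\hat r=0$ if $s\ge2$. So $\hat r\gamma(\hat s)$ is a Lipschitz function of $(r,s)$, and it equals $e_0$ for $r\le1/5$. By (3.1), $G$ is Lipschitz on pairs at distance less than $1/10$. Being bounded, it is Lipschitz on $\Delta$.

Suppose that $\|G\xi-\xi\|<1/10$. If $\hat r=1$, then $r>9/10$ and $\hat s=s+1$, which contradicts (3.1). If $\hat r<1$, then $1/5<r<3/5$ and $s>1$. In that case $\hat s\le(s-2)_+\le s-1$, and (3.1) gives the contradiction $r<1/5$. ■

The next lemma is a standard use of Ramsey's theorem.

**Lemma 3.2.** *Let $u_n\rightharpoonup0$, let $\delta>0$, and let $\Phi$ be a bounded mapping from the $r$-element subsets of $\mathbb N$ into $E^*$. Every infinite subset of $\mathbb N$ contains an infinite set $N$ such that $|\langle u_k,\Phi(I)\rangle|\le\delta$ whenever $I\subset N$, $|I|=r$ and $k\in N\setminus I$.*

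*Proof.* Colour $\{n_0<\dots<n_r\}$ by recording, for each $j$, whether $\langle u_{n_j},\Phi(\{n_i:i\neq j\})\rangle$ is above $\delta$, below $-\delta$, or neither. Let $N$ be an infinite homogeneous set, and suppose that one of the first two cases occurs at position $j$.

Take the first $j$ elements of $N$. By Mazur's theorem, some convex combination $u$ of vectors $u_k$ with later indices in $N$ satisfies $\|u\|\sup\|\Phi\|<\delta$. Add $r-j$ still later elements of $N$ to the first $j$, obtaining a set $I$. Homogeneity gives $|\langle u,\Phi(I)\rangle|>\delta$, a contradiction. ■

Let $h$ be regular and let $(e_i)$ be a bounded sequence. Applying Lemma 3.2 to each coefficient vector in a finite net, we can arrange that
$$\Big|\Big\langle u_k,\nabla h\Big(x+\sum_{i\in I}\mu_ie_i\Big)\Big\rangle\Big|\le\delta\qquad(I\subset N,\ |I|\le4,\ k\in N\setminus I,\ 0\le\mu_i\le1).\tag{3.2}$$

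**Lemma 3.3.** *There is an absolute constant $L$ with the following property. Let $h$ be regular, $x,y\in B_R$, $v,v'\in\mathcal W$, $0<t\le1$, and $s_1,s_2\in[0,1]$ with $s_1\ne s_2$. Suppose that*
$$\frac{s_1}{t}H(y,v,t)>2H(x,v,4s_1)+2H(x,v',4s_2).\tag{3.3}$$
*Then there are a nonempty closed convex set $K\subset B_{R+2}$ and a mapping $F:E\to B_{R+4}$, with Lipschitz constant at most $Lt/|s_1-s_2|$, such that*
$$\inf_{z\in E}\|z-\Pi_KF(z)\|>0.$$

*Proof.* Put $a=|s_1-s_2|$. The mapping $F$ will write a point of $\Delta$ into $E$ at scale $t$ and read it back from the projection at scale $a$.

*Step 1: choice of the vectors.* Pass to subsequences along which the three limits in (3.3) are ordinary limits, and discard finitely many terms. By (3.3) and convexity, there are $m,m'>0$ such that $s_1m/(4t)>m'$ and, for all $k,l$,
$$h(y+tv_k)\ge h(y)+m,\qquad h(x+2s_1v_k+2s_2v'_l)\le h(x)+m'.$$
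Fix $\delta>0$ with $6\delta<s_1m/(4t)-m'$.

Apply (3.2) to both $(v_k)$ and $(v_k')$, with base point $y$ and $e_i=tv_i$. Along the resulting set $N$, retain the even-numbered terms of $v$ and the odd-numbered terms of $v'$, and relabel. Then, for $w=y+t\sum_{i\in I}\psi_iv_i$ with $|I|\le4$ and $0\le\psi_i\le1$,
$$|\langle v_k,\nabla h(w)\rangle|\le\delta\quad(k\notin I),\qquad|\langle v'_k,\nabla h(w)\rangle|\le\delta\quad(\text{all }k).\tag{3.4}$$

Put $u_k=s_1v_k+s_2v_k'$, so that $u_k\rightharpoonup0$ and $a\le\|u_k\|\le2$. Choose unit functionals $u_k^*$ with $\langle u_k,u_k^*\rangle=\|u_k\|$. After passing to a further common subsequence, (3.2) and Lemma 3.2 give
$$\Big|\Big\langle u_k,\nabla h\Big(x+\sum_{i\in I}\mu_iu_i\Big)\Big\rangle\Big|\le\delta\qquad(|I|\le4,\ k\notin I,\ 0\le\mu_i\le1),\tag{3.5}$$
$$|\langle u_i,u_k^*\rangle|\le a/20\qquad(i\ne k).\tag{3.6}$$
Let $K=\overline{\operatorname{conv}}\{x+u_k:k\in\mathbb N\}$ and $K_I=\operatorname{conv}\{x+u_i:i\in I\}$.

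*Step 2: the projection introduces no new indices.* Let $w$ be as in (3.4), and suppose that $\psi_j=1$ for some $j\in I$. We claim that $\Pi_Kw\in K_I$.

The gradient inequality at $y+tv_j$ and (3.4) give $h(w)\ge h(y)+m-3t\delta$. Hence
$$t\sum_{i\in I}\psi_i\langle v_i,\nabla h(w)\rangle\ge h(w)-h(y)\ge m-3t\delta>0.$$
So some $i\in I$ satisfies $\langle v_i,\nabla h(w)\rangle\ge m/(4t)-\delta$. For this $i$, (3.4) yields
$$\langle u_i,\nabla h(w)\rangle\ge\frac{s_1m}{4t}-2\delta.$$

Let $z=\Pi_{K_I}w$. The point $z+u_i$ is a convex combination of points $x+2u_l$, so $h(z+u_i)\le h(x)+m'$. By (3.5) with the empty index set, $h(z)\ge h(x)-\delta$. Therefore
$$\langle u_i,\nabla h(z)\rangle\le h(z+u_i)-h(z)\le m'+\delta.$$

Put $\zeta=\nabla h(w)-\nabla h(z)$. Applying (2.1) to $K_I$, we obtain
$$\langle z-x,\zeta\rangle\ge\langle u_i,\zeta\rangle\ge\frac{s_1m}{4t}-m'-3\delta>3\delta.$$
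For $k\notin I$, (3.4) and (3.5) give $\langle u_k,\zeta\rangle\le3\delta$. Thus $\langle x+u_k-z,\zeta\rangle\le0$ for every $k$, whether or not $k\in I$. By (2.1), $z=\Pi_Kw$.

*Step 3: writing and reading.* Let $L_G$ be a Lipschitz constant of the mapping in Lemma 3.1. Fix $\eta>0$, the reciprocal of an integer, with $2\eta L_G<1/10$. Enumerate as $\pi^1,\pi^2,\dots$ the points of $\Delta$ whose entries all lie in $\eta\mathbb Z$. For $\xi\in\Delta$ put
$$\psi_k(\xi)=\big[2-2\|\xi-\pi^k\|/\eta\big],\qquad I(\xi)=\{k:\|\xi-\pi^k\|<\eta\}.$$
The set $I(\xi)$ has at most four elements, and $\psi_k(\xi)=0$ outside it. Rounding the entries of $\xi$ shows that $\psi_j(\xi)=1$ for some $j$. Hence
$$e(\xi)=y+t\sum_k\psi_k(\xi)v_k$$
defines a $(16t/\eta)$-Lipschitz mapping $e:\Delta\to B_{R+4}$. By Step 2, $\Pi_Ke(\xi)\in K_{I(\xi)}$.

Define a $(10/a)$-Lipschitz mapping $d:E\to\ell_\infty$ by
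$$\omega_k(z)=\big[10\langle z-x,u_k^*\rangle/a-1\big],\qquad d(z)_n=\sup_k\omega_k(z)\,\pi^k_n.$$
Let $z\in K_{I(\xi)}$. By (3.6), $\omega_k(z)=0$ for $k\notin I(\xi)$. Some $k\in I(\xi)$ has weight at least $1/4$ in $z$. For this $k$ we have $\langle z-x,u_k^*\rangle\ge a/5$, and so $\omega_k(z)=1$. Consequently
$$\|d(\Pi_Ke(\xi))-\xi\|\le\eta\qquad(\xi\in\Delta).\tag{3.7}$$

*Step 4: the mapping.* Let $F=e\circ G\circ d$. Its Lipschitz constant is at most $Lt/a$, where $L=160L_G/\eta$. Suppose that $\|z-\Pi_KF(z)\|\le\eta a/10$, and put $\xi=Gd(z)$. By (3.7), $\|d(z)-\xi\|\le2\eta$. Hence
$$\|\xi-G\xi\|=\|Gd(z)-G\xi\|\le2\eta L_G<1/10,$$
contrary to Lemma 3.1. ■

We next compare one increment of $h$ with several successive increments. Fix $R_0\ge1$ such that $\{h\le h(0)+1\}\subset B_{R_0}$. For $v\in\mathcal W$ write $S_k=v_{n_1}+\dots+v_{n_k}$, and let $\operatorname{Lim}$ denote the iterated limit $\lim_{n_1,\mathcal U}\cdots\lim_{n_k,\mathcal U}$. Put $\sigma_k(v)=\operatorname{Lim}\|S_k\|$. Weak lower semicontinuity of the norm gives $1=\sigma_1\le\sigma_2\le\cdots$, and clearly $\sigma_k\le k$.

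**Lemma 3.4.** *Let $h$ be regular, $R>R_0$, $v\in\mathcal W$ and $t>0$.*

*(i) If $t\sigma_k<R$, then*
$$k\inf_{x\in B_R}H(x,v,t)\le\beta_R(t\sigma_k),\qquad\alpha_R(t\sigma_k)\le k\beta_R(t).$$

*(ii) If $k\beta_R(t)<1$, then $t\sigma_k\le R_0$.*

*(iii) $\sup_{v\in\mathcal W}\sigma_k(v)/k\to0$ as $k\to\infty$.*

*Proof.* Put $S_0=0$, $\sigma_0=0$ and $\Phi_j=\operatorname{Lim}h(tS_j)-h(0)$. Then $\Phi_{j+1}-\Phi_j=\operatorname{Lim}H(tS_j,v,t)$. Therefore
$$t\sigma_j<R\quad\Longrightarrow\quad\inf_{x\in B_R}H(x,v,t)\le\Phi_{j+1}-\Phi_j\le\beta_R(t).\tag{3.8}$$

Choose $k$-tuples whose least indices tend to infinity and along which $\|S_k\|\to\sigma_k$ and $h(tS_k)-h(0)\to\Phi_k$. The corresponding sums are weakly null. By (M2), $\alpha_R(t\sigma_k)\le\Phi_k\le\beta_R(t\sigma_k)$. Summing (3.8) proves (i).

For (ii), suppose that $j<k$ and $t\sigma_j\le R_0$. Summing (3.8) gives $\Phi_{j+1}<1$, and hence $t\sigma_{j+1}\le R_0$. Now use induction on $j$.

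For (iii), fix $\varepsilon>0$ and take $t=R_0/(\varepsilon k)$. By (M3), $k\beta_R(t)<1$ for all large $k$. Then (ii) gives $\sigma_k(v)\le\varepsilon k$ for every $v$. ■

The last lemma provides a substitute for nonexpansiveness of equilibrium resolvents. We say that $h$ satisfies **condition $S(R,\kappa)$** if, for all sequences $(z_n)$ and $(w_n)$ in $B_R$, the relations
$$z_n\rightharpoonup z,\qquad\limsup_n\langle z_n-z,\nabla h(z_n)-\nabla h(w_n)\rangle\le0\tag{3.9}$$
imply that
$$\limsup_n\|z_n-z\|\le\kappa\limsup_n\|w_n-w\|\qquad\text{for every }w\in E.\tag{3.10}$$

**Lemma 3.5.** *Let $h$ be admissible and satisfy $S(R,\kappa)$, and let $T$ be a resolvent of a bifunction on a set $C\subset B_R$. Then $T$ is continuous on $B_R$, and $\chi(T(D))\le\kappa\chi(D)$ for every $D\subset B_R$.*

*Proof.* Let $w_n\in B_R$, $z_n=Tw_n$ and $\zeta_n=\nabla h(z_n)-\nabla h(w_n)$. Pass to a subsequence such that $z_n\rightharpoonup z$, $\zeta_n\rightharpoonup\zeta$ and $\langle z_n,\zeta_n\rangle\to\ell$. By (2.3), $\langle z_n-z_m,\zeta_n-\zeta_m\rangle\le0$. Letting first $m$ and then $n$ tend to infinity gives $\ell\le\langle z,\zeta\rangle$. Thus (3.9), and hence (3.10), holds along this subsequence.

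If $w_n\to w$, it follows that $z_n\to z$ in norm along the subsequence. Passing to the limit in (2.3) gives $\langle z-Tw,\nabla h(z)-\nabla h(Tw)\rangle\le0$, so $z=Tw$. This proves continuity.

Now let $0<a<\chi(T(D))$ and $b>\chi(D)$. Choose $w_n\in D$ inductively so that $z_{n+1}$ has distance more than $a$ from the compact set $\operatorname{conv}\{z_1,\dots,z_n\}$. Pass to a subsequence as above that also lies in one ball of radius $b$. Since $z\in\overline{\operatorname{conv}}\{z_n\}$, we have $\liminf\|z_n-z\|\ge a$. By (3.10), $a\le\kappa b$. ■

We can now characterize the small gain property.

**Theorem 3.6.** *Let $E$ be an infinite-dimensional real reflexive Banach space and let $h:E\to\mathbb R$ be regular. The following statements are equivalent.*

*(a) $h$ has the small gain property.*

*(b) For every $R>0$ there is $\theta>0$ such that $\inf_y\|y-\Pi_KF(y)\|=0$ for every nonempty closed convex $K\subset B_R$ and every $\theta$-Lipschitz $F:E\to B_R$.*

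*(c) There is $p\in(1,\infty)$ such that, for every $R>0$, some $c\ge1$ satisfies*
$$c^{-1}t^p\le\alpha_R(t)\le\beta_R(t)\le ct^p\qquad(0\le t\le R).\tag{3.11}$$

*(d) For every $R>0$, condition $S(R,\kappa)$ holds for some $\kappa$.*

*(e) For every $R>0$ there is $\kappa$ such that every resolvent $T$ of a bifunction on a subset of $B_R$ is continuous on $B_R$ and satisfies $\chi(T(D))\le\kappa\chi(D)$ for all $D\subset B_R$.*

*Proof.* The implication (a)⇒(b) is trivial, and (d)⇒(e) is Lemma 3.5. For (e)⇒(a), choose $\theta$ with $\kappa\theta<1$ and apply Lemma 2.2 to $\Pi_KF:K\to K$.

**(c)⇒(d).** Let $c$ be the constant of (3.11) for the radius $6R$. Assume (3.9) and put $u_n=z_n-z$. Pass to a subsequence along which $\|u_n\|$ tends to its upper limit $a$, while $w_n\rightharpoonup w_0$ and $\|w_n-w_0\|\to b$. Then $b\le2R$, and $b\le2\limsup\|w_n-w\|$ for every $w$. We may assume that $a>0$.

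By convexity and (M2),
$$\liminf\langle u_n,\nabla h(z_n)\rangle\ge\liminf h(z+u_n)-h(z)\ge a^p/c.$$
Let $b<s\le3R$. The sequence $w_n-w_0+(s/a)u_n$ is weakly null, and its norms have upper limit at most $2s$. Since $\liminf h(w_n)\ge h(w_0)$, we get
$$\frac sa\limsup\langle u_n,\nabla h(w_n)\rangle\le\limsup\Big(h\big(w_n+\tfrac sau_n\big)-h(w_n)\Big)\le c(2s)^p.$$
Now (3.9) yields $a^{p-1}\le2^pc^2s^{p-1}$. Letting $s\downarrow b$ proves (3.10) with $\kappa=2(2^pc^2)^{1/(p-1)}$.

**(b)⇒(c).** It suffices to consider $R>R_0$. Write $\alpha=\alpha_R$ and $\beta=\beta_R$. Take $\theta$ from (b) for the radius $R+4$, and choose $\Lambda\ge2$ with $L/(\Lambda-1)\le\theta$. By Lemma 3.3,
$$\frac{s_1}tH(y,v,t)\le2H(x,v,4s_1)+2H(x,v',4s_2)\tag{3.12}$$
for all $x,y\in B_R$ and $v,v'\in\mathcal W$, provided that $0<t\le1$, $s_1,s_2\in[0,1]$ and $|s_1-s_2|\ge(\Lambda-1)t$.

*Step 1: changing the base point.* Taking $s_1=\Lambda t$ and $s_2=0$ in (3.12) gives
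$$H(y,v,t)\le H(x,v,4\Lambda t)\qquad(x,y\in B_R,\ 0<t\le1/\Lambda).\tag{3.13}$$

*Step 2: $\beta$ grows faster than linearly.* By Lemma 3.4(iii), fix $k_0\ge4$ such that $\sigma_{k_0}(v)\le k_0/(64\Lambda)$ for all $v\in\mathcal W$. Let $0<\tau\le1/(4\Lambda k_0)$. By (3.13) and Lemma 3.4(i),
$$k_0H(y,v,\tau)\le k_0\inf_{x\in B_R}H(x,v,4\Lambda\tau)\le\beta(4\Lambda\tau\sigma_{k_0})\le\beta(k_0\tau/16).$$
Take the supremum over $y$ and $v$, and write $t=k_0\tau/16$. This gives
$$k_0\,\beta(16t/k_0)\le\beta(t)\qquad\text{for }0<t\le t_0:=1/(64\Lambda).\tag{3.14}$$

*Step 3: changing the sequence.* Let $0<t\le t_0$, and use (3.12) with $s_1=4t/k_0$ and $s_2=\Lambda t$. Bound $H(x,v,4s_1)$ by (3.14). Then take the supremum over $(y,v)$ and the infimum over $(x,v')$. We obtain
$$\frac4{k_0}\beta(t)\le\frac2{k_0}\beta(t)+2\alpha(4\Lambda t).$$
With $\Gamma=4\Lambda k_0$, (M1) now gives
$$\beta(t)\le k_0\,\alpha(4\Lambda t)\le\alpha(\Gamma t)\qquad(0<t\le t_0).\tag{3.15}$$

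*Step 4: positivity.* Suppose that $\beta(t)=0$ for some $t>0$, and let $v\in\mathcal W$ be a basic sequence. We can then choose $n_1<n_2<\cdots$ successively so that
$$h\big(t(v_{n_1}+\dots+v_{n_j})\big)<h(0)+1\qquad\text{for all }j.$$
Indeed, each of these sums lies in $B_R$, so the next increment has $\mathcal U$-limit zero. The partial sums of $\sum v_{n_j}$ are therefore bounded. Basic sequences in reflexive spaces are boundedly complete, so the series converges. This is impossible for unit vectors.

Thus $\beta(t)>0$ for $t>0$, and the same holds for $\alpha$ by (3.15). By (M1), both functions are strictly increasing, and $\beta$ is a homeomorphism of $[0,\infty)$.

*Step 5: the exponent.* Fix $v\in\mathcal W$, and choose $\varepsilon_0\in(0,1)$ such that $\beta^{-1}(\varepsilon_0)\le t_0$ and $\Gamma^2\beta^{-1}(\varepsilon_0)<R$. We claim that
$$\Gamma^{-1}\sigma_k\le\frac{\beta^{-1}(k\varepsilon)}{\beta^{-1}(\varepsilon)}\le\Gamma\sigma_k\qquad(k\in\mathbb N,\ 0<k\varepsilon\le\varepsilon_0).\tag{3.16}$$

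First put $t=\beta^{-1}(\varepsilon)$. Lemma 3.4(ii), Lemma 3.4(i) and (3.15) give
$$\alpha(t\sigma_k)\le k\varepsilon\le\alpha\big(\Gamma\beta^{-1}(k\varepsilon)\big),$$
which proves the left inequality. Next put $t=\Gamma\beta^{-1}(\varepsilon)$. The left inequality shows that $t\sigma_k<R$. Hence (3.15) and Lemma 3.4(i) give $k\varepsilon\le k\alpha(t)\le\beta(t\sigma_k)$, which proves the right inequality.

Define
$$b_j=\log\frac{\beta^{-1}(\varepsilon_0)}{\beta^{-1}(2^{-j}\varepsilon_0)}.$$
By (3.16), both $b_i$ and $b_{i+j}-b_j$ lie within $\log\Gamma$ of $\log\sigma_{2^i}$. Thus $|b_{i+j}-b_i-b_j|\le2\log\Gamma$. Fekete's lemma, applied to $b_j\pm2\log\Gamma$, provides a number $\rho$ with $|b_j-j\rho|\le2\log\Gamma$ for all $j$. Since $b_j\to\infty$, we have $\rho>0$.

Put $p=(\log2)/\rho$. By monotonicity, $\beta(t)$ is comparable to $t^p$ near $0$, and by (3.15) so is $\alpha(t)$. Positivity and monotonicity extend these estimates to $[0,R]$. Property (M3) forces $p>1$. Finally, $\sigma_{2^j}$ is comparable to $2^{j/p}$ and does not depend on $R$. So $p$ does not depend on $R$. ■

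**Remark 3.7.** Every instance of (1.3) arises from an inclusion problem and an equilibrium problem. Given $K$ and a $\theta$-Lipschitz mapping $F$, take
$$A=0,\qquad\Theta(y,c)=\operatorname{dist}(c,K)-\operatorname{dist}(y,K)\ \text{ on }E\times E,$$
$$f(y)=\sqrt\theta\,y,\qquad g(x)=F(x/\sqrt\theta).$$
Then $Q=I$, $EP(\Theta)=K$, and both $f$ and $g$ are $\sqrt\theta$-Lipschitz. If both residuals in (1.2) are at most $\varepsilon$, then $y'=x/\sqrt\theta$ has residual at most $\varepsilon+\varepsilon/\sqrt\theta$ in (1.3). Hence, when (c) fails, there are systems (1.2) with arbitrarily weak coupling for which no sequence makes both residuals tend to zero.

For this bifunction, (2.1) and (2.2) also show that $T_r^\Theta w=\Pi_Kw$ as soon as $r\ge\|\nabla h(w)-\nabla h(\Pi_Kw)\|$.

Theorem 3.6 has the following consequences.

**1.** We first allow the function $h$ to vary.

**Theorem 3.8.** *For an infinite-dimensional separable superreflexive real Banach space $E$, the following statements are equivalent.*

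*(i) Some regular function on $E$ has the small gain property.*

*(ii) For some $p\in(1,\infty)$ and some equivalent strictly convex, uniformly smooth norm $|\cdot|$, the function $|\cdot|^p/p$ has the small gain property.*

*(iii) For some $p\in(1,\infty)$, the space $E$ is isomorphic to a subspace of an $\ell_p$-sum of finite-dimensional spaces.*

*Proof.* Clearly (ii) implies (i).

**(i)⇒(iii).** Fix $R>R_0$, and take $p$ and $c$ from (3.11). Choose $\delta_k>0$ with $\sum\delta_k\le1/(4c^2)$. In any normalized weakly null tree we can select a branch $(x_k)$ such that
$$c^{-1}|t|^p-\delta_k\le h(x+tx_k)-h(x)\le c|t|^p+\delta_k$$
for all $|t|\le1$ and all $x\in B_R\cap\operatorname{span}\{x_1,\dots,x_{k-1}\}$. This follows from (M2), because these pairs $(x,t)$ form a compact set and $h$ is Lipschitz on bounded sets.

Let $(a_k)$ be finitely supported with $\sum|a_k|^p=1/(2c)$. By induction, every partial sum $s$ of $\sum a_kx_k$ satisfies $h(s)\le h(0)+3/4$, and so lies in $B_{R_0}$. Summing the lower estimates gives
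$$h\Big(\sum a_kx_k\Big)\ge h(0)+\frac1{4c^2}.$$
If $M$ is a Lipschitz constant of $h$ on $B_{R_0}$, it follows that
$$\frac1{4c^2M}\le\Big\|\sum a_kx_k\Big\|\le R_0.$$
Thus the branch is equivalent to the unit vector basis of $\ell_p$, with a constant independent of the tree. Lemma 2.4 gives (iii).

**(iii)⇒(ii).** We combine two norms by duality, in the spirit of Asplund averaging [20]. Let $q=p/(p-1)$. Say that a convex function $V$ has *$p$-estimates* if there is $c\ge1$ with the following property: for every $x$ and every weakly null sequence with $\|u_n\|\to a$, all cluster values of $V(x+u_n)-V(x)$ lie in $[c^{-1}a^p,ca^p]$.

We first check that if $V$ is supercoercive, is bounded on bounded sets and has $p$-estimates, then $V^*$ has $q$-estimates. Let $\zeta_n\rightharpoonup0$ and $\|\zeta_n\|\to a$. We may pass to subsequences freely.

For the lower estimate, choose $x$ with $V^*(\zeta)=\langle x,\zeta\rangle-V(x)$. Choose unit vectors $e_n\rightharpoonup e$ with $\langle e_n,\zeta_n\rangle=\|\zeta_n\|$. Testing $V^*(\zeta+\zeta_n)$ at $x+s(e_n-e)$ gives
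$$\liminf V^*(\zeta+\zeta_n)\ge V^*(\zeta)+sa-c(2s)^p\qquad(s\ge0).$$
For the upper estimate, let $x_n$ attain the supremum defining $V^*(\zeta+\zeta_n)$. These points are bounded, so we may assume that $x_n\rightharpoonup x'$ and $\|x_n-x'\|\to b$. Then
$$\limsup V^*(\zeta+\zeta_n)\le V^*(\zeta)+ab-c^{-1}b^p.$$
Maximizing over $s$ and over $b$ proves the assertion.

Give $E$ the norm inherited from the $\ell_p$-sum. Weakly null sequences there tend to zero in each coordinate, so $\|\cdot\|^p$ has $p$-estimates. Its conjugate $V_0$, a multiple of $\|\cdot\|_*^q$, therefore has $q$-estimates, say with constant $c$.

By Enflo's theorem [21], $E^*$ has an equivalent uniformly convex norm. Let $N$ be its $q$-th power, and put
$$N_j(\zeta)=\inf_{\zeta'}\{N(\zeta')+jV_0(\zeta-\zeta')\},\qquad V=V_0+\sum_{j\ge1}2^{-j}N_j.$$
The functions $N_j$ are convex, even and $q$-homogeneous. They satisfy $0\le N_j\le N$ and converge to $N$ uniformly on bounded sets.

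Keeping a minimizer $\zeta'$ fixed shows that $N_j$ satisfies the upper $q$-estimate with constant $jc$. By dominated convergence, $V$ satisfies an upper $q$-estimate. It satisfies a lower one because $V_0$ does and $V-V_0$ is weakly lower semicontinuous.

The function $V$ is also uniformly convex on bounded sets. Indeed, suppose that $N$ has midpoint gap at least $\delta>0$ on the $\varepsilon$-separated pairs of a given ball. Then some $N_j$ has gap at least $\delta/2$ on those pairs, and $V$ has gap at least $2^{-j-1}\delta$.

Choose a sequence $(\zeta_j)$ in the unit ball of $E^*$ that separates the points of $E$, and define
$$h(x)=V^*(x)+\sum_{j\ge1}2^{-j}|\langle x,\zeta_j\rangle|^p.$$
The series is strictly convex and weakly sequentially continuous, and its gradient is uniformly continuous on bounded sets. By Lemma 2.5 and the assertion above, $h$ is regular and has $p$-estimates. Theorem 3.6 gives the small gain property. Since $h$ is even, $p$-homogeneous and comparable to $\|\cdot\|^p$, the required norm is $|\cdot|=(ph)^{1/p}$. ■

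**2.** Uniqueness is much more restrictive than existence. This follows from two classical theorems.

**Corollary 3.9.** *Let $h$ be admissible. Suppose that, for some $\theta>0$, equation (1.3) has at most one solution whenever $K\subset B_1$ is nonempty, closed and convex and $F:E\to B_1$ is $\theta$-Lipschitz. Then $E$ is isomorphic to a Hilbert space.*

*Proof.* Let $w,w'\in B_1$, $z=\Pi_Kw$ and $z'=\Pi_Kw'$, and suppose that $\|w-w'\|<\theta\|z-z'\|$. Choose a unit functional $\zeta$ norming $z'-z$, and put
$$F(x)=w+\big[\langle x-z,\zeta\rangle/\|z'-z\|\big](w'-w).$$
Then $F$ is $\theta$-Lipschitz, and both $z$ and $z'$ solve (1.3). This contradiction shows that $\Pi_K$ is $(1/\theta)$-Lipschitz on $B_1$.

Let $Y$ be a closed subspace and $K=Y\cap B_1$. The weak limit along $\mathcal U$ of $n\Pi_K(x/n)$ defines a Lipschitz retraction of $E$ onto $Y$. A reflexive subspace that is a Lipschitz retract is complemented, by a theorem of Lindenstrauss [22, Chapter 7]. A space in which all closed subspaces are complemented is isomorphic to a Hilbert space [23]. ■

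**3.** In the solvable case, condition $S(R,\kappa)$ also yields a simultaneous approximation scheme. Since solutions need not be unique, the conclusion concerns the solution set.

**Theorem 3.10.** *Let $h$ be admissible. Let $A$ be $m$-accretive with $\mathcal N(A)\ne\emptyset$, and suppose that $Qx=\lim_{\lambda\to\infty}J^A_\lambda x$ exists for every $x$, as it does when $E$ is uniformly smooth. Let $\Theta$ be a bifunction on a bounded set $C$, and put $K=EP(\Theta)$. Let $f,g:E\to E$ be Lipschitz with constants $\theta_1,\theta_2$. Choose $R$ so that $B_R$ contains $C$ and all the sets $gJ_\lambda^Af(C)$, $\lambda>0$.*

*Assume that $S(R,\kappa)$ holds and $\kappa\theta_1\theta_2<1$. If $\lambda_n,r_n>0$ tend to infinity, then for each $n$ the system*
$$\begin{cases}x_n=J^A_{\lambda_n}f(y_n),\\ y_n=T^\Theta_{r_n}g(x_n)\end{cases}\tag{3.17}$$
*has a solution. Every sequence of such solutions is relatively compact, and all its cluster points solve (1.2). In particular, it converges strongly when (1.2) has only one solution.*

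*Proof.* A suitable $R$ exists because the nonexpansive mappings $J^A_\lambda$ have a common fixed point. Lemmas 3.5 and 2.2, applied to $T^\Theta_{r_n}gJ^A_{\lambda_n}f:C\to C$, give a solution of (3.17).

Put $w_n=g(x_n)$ and $\zeta_n=\nabla h(y_n)-\nabla h(w_n)$. By (2.2) and (A2),
$$\Theta(c,y_n)\le r_n^{-1}\langle c-y_n,\zeta_n\rangle\qquad(c\in C).\tag{3.18}$$
Take any subsequence with $y_n\rightharpoonup y$. By (A4) and (3.18), $\Theta(c,y)\le0$ for all $c\in C$, so $y\in K$. For $c\in K$, the left side of (3.18) is nonnegative. Hence
$$\langle y_n-c,\zeta_n\rangle\le0\qquad(c\in K).\tag{3.19}$$

Taking $c=y$ verifies (3.9). Since $J^A_{\lambda_n}f(y)\to Qf(y)$, (3.10) gives
$$\limsup\|y_n-y\|\le\kappa\limsup\|w_n-gQf(y)\|\le\kappa\theta_1\theta_2\limsup\|y_n-y\|.$$
Thus $y_n\to y$, and consequently $x_n\to x=Qf(y)$. Passing to the limit in (3.19) and using (2.1), we obtain $y=\Pi_Kg(x)$. ■

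## 4. Applications

We apply the results above to familiar spaces and familiar choices of $h$.

### 4.1. Lebesgue, Sobolev and Schatten Spaces:

**Theorem 4.1.** *Let $E$ be reflexive and contain isomorphic copies of $\ell_r$ and $\ell_s$ with $r\ne s$. For every regular function $h$ on $E$ there is $R>0$ with the following property. For every $\theta>0$ there are a nonempty closed convex set $K\subset B_R$ and a $\theta$-Lipschitz mapping $F:E\to B_R$ such that*
$$\inf_y\|y-\Pi_KF(y)\|>0.$$

*Proof.* Otherwise (3.11) holds, by Theorem 3.6. The branch selection in the proof of Theorem 3.8 uses no separability. It shows that every normalized weakly null sequence has a subsequence equivalent to the unit vector basis of $\ell_p$. Applying this to the two copies gives $r=p=s$, a contradiction. ■

For $1<q<\infty$ with $q\ne2$, the theorem applies to $L_q[0,1]$, to $W^{k,q}(\mathbb R^d)$ and to the real Schatten class $S_q$, since each contains $\ell_2$ and $\ell_q$.

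It also applies to $\ell_2\oplus\ell_4$ with $h(a,b)=\frac12\|a\|_2^2+\frac14\|b\|_4^4$. The gradient of this function is weakly sequentially continuous. So that common assumption does not ensure the small gain property for a general regular function.

### 4.2. The Generalized Projection:

For $h=\frac12\|\cdot\|^2$ we have $H(0,v,t)=t^2/2$, so the exponent in (3.11) must be $2$. Homogeneity removes the dependence on $R$, and Theorem 3.6 takes the following form.

**Theorem 4.2.** *Let $E$ be infinite-dimensional, strictly convex and uniformly smooth. The function $\frac12\|\cdot\|^2$, which generates Alber's projection, has the small gain property if and only if there is $c\ge1$ such that*
$$c^{-1}t^2\le\lim_{n,\mathcal U}\|x+tv_n\|^2-\|x\|^2\le ct^2\qquad(x\in E,\ v\in\mathcal W,\ t\ge0).$$

In $\ell_q$, the choice $x=e_1$, $v_n=e_{n+1}$ makes the middle expression equal to $(1+t^q)^{2/q}-1$. The condition therefore fails for every $q\in(1,\infty)$ other than $2$.

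By Remark 3.7, the limit pair asserted in [6, Corollary 3.8] need not exist in these spaces, however small the contraction constants are. The same remark shows that equilibrium resolvents there need not be nonexpansive, although the proof of [6, Lemma 3.1] uses that property.

### 4.3. Spaces with a Weakly Continuous Duality Mapping:

In the spaces considered in [6], existence is restored for all contractions once the projection is built from $J_\varphi$ instead of the normalized duality mapping. No uniform smoothness is needed here.

**Theorem 4.3.** *Let $E$ be reflexive, strictly convex and smooth, with $J_\varphi$ weakly sequentially continuous, and let $h=\Psi(\|\cdot\|)$. Then $S(R,1)$ holds for every $R$. Consequently, (1.2) has a solution whenever $K$ is nonempty, bounded, closed and convex, $Q:E\to E$ is nonexpansive, and $f,g:E\to E$ have Lipschitz constants with $\theta_1\theta_2<1$. Theorem 3.10 applies with $\kappa=1$.*

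*Proof.* Assume (3.9), and choose $u_n$, $a$, $w_0$ and $b$ as in the proof of (c)⇒(d). For $0<\varepsilon<1$, convexity and Lemma 2.3 give
$$\varepsilon\liminf\langle u_n,\nabla h(z_n)\rangle\ge\lim\big(h(z+u_n)-h(z+(1-\varepsilon)u_n)\big)=\Psi(a)-\Psi((1-\varepsilon)a),$$
$$\varepsilon\limsup\langle u_n,\nabla h(w_n)\rangle\le\limsup\big(h(w_n+\varepsilon u_n)-h(w_n)\big)\le\Psi(b+\varepsilon a)-\Psi(b).$$
Combine these with (3.9), divide by $\varepsilon$, and let $\varepsilon\downarrow0$. The result is $a\varphi(a)\le a\varphi(b)$, so $a\le b$. Lemma 2.3 also gives $b\le\limsup\|w_n-w\|$ for every $w$. This proves $S(R,1)$.

Existence follows from Lemmas 3.5 and 2.2, applied to $\Pi_KgQf:K\to K$ with $R$ sufficiently large. ■

## References

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994) 123–145.

[2] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980) 287–292.

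[3] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000) 46–55.

[4] H.K. Xu, Viscosity approximation methods for nonexpansive mappings, J. Math. Anal. Appl. 298 (2004) 279–291.

[5] P.-E. Maingé, New approach to solving a system of variational inequalities and hierarchical problems, J. Optim. Theory Appl. 138 (2008) 459–477.

[6] L.O. Jolaoso, F.U. Ogbuisi, O.K. Oyewole, O.T. Mewomo, P. Cholamjiak, A simultaneous scheme for solving systems of inclusion and equilibrium problems in a real Banach space, Thai J. Math. 19 (2) (2021) 665–684.

[7] Ya.I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York (1996), 15–50.

[8] W. Takahashi, K. Zembayashi, Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces, Nonlinear Anal. 70 (2009) 45–57.

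[9] S. Reich, S. Sabach, Two strong convergence theorems for Bregman strongly nonexpansive operators in reflexive Banach spaces, Nonlinear Anal. 73 (2010) 122–135.

[10] K. Fan, Extensions of two fixed point theorems of F.E. Browder, Math. Z. 112 (1969) 234–240.

[11] T.C. Lin, A note on a theorem of Ky Fan, Canad. Math. Bull. 22 (1979) 513–515.

[12] S.P. Singh, B. Watson, Proximity maps and fixed points, J. Approx. Theory 39 (1983) 72–76.

[13] P.K. Lin, Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, Proc. Amer. Math. Soc. 93 (1985) 633–639.

[14] W.B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman, Almost Fréchet differentiability of Lipschitz mappings between infinite-dimensional Banach spaces, Proc. London Math. Soc. 84 (2002) 711–746.

[15] N.J. Kalton, D. Werner, Property (M), M-ideals, and almost isometric structure of Banach spaces, J. Reine Angew. Math. 461 (1995) 137–178.

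[16] E. Odell, Th. Schlumprecht, Trees and branches in Banach spaces, Trans. Amer. Math. Soc. 354 (2002) 4085–4108.

[17] J. Banaś, K. Goebel, Measures of Noncompactness in Banach Spaces, Dekker, New York, 1980.

[18] T.C. Lim, H.K. Xu, Fixed point theorems for asymptotically nonexpansive mappings, Nonlinear Anal. 22 (1994) 1345–1355.

[19] C. Zălinescu, Convex Analysis in General Vector Spaces, World Scientific, River Edge, 2002.

[20] E. Asplund, Averaged norms, Israel J. Math. 5 (1967) 227–233.

[21] P. Enflo, Banach spaces which can be given an equivalent uniformly convex norm, Israel J. Math. 13 (1972) 281–288.

[22] Y. Benyamini, J. Lindenstrauss, Geometric Nonlinear Functional Analysis, Vol. 1, Amer. Math. Soc., Providence, 2000.

[23] J. Lindenstrauss, L. Tzafriri, On the complemented subspaces problem, Israel J. Math. 9 (1971) 263–269.
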